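\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\unit}{[0,1]}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{them}{Theorem}[section]
\newtheorem{cor}[them]{Corollary}
\newtheorem{prop}[them]{Proposition}
\newtheorem{lemma}[them]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[them]{Definition}
\newtheorem{example}[them]{Example}

\title{Sharp Bounds on the Shattering Dimension of a Composition Class\\
in Terms of the Sensitivity of Its Connective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan bounded the Fat Shattering dimension of a composition class
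$u(\F_1,\ldots,\F_k)$ by the sum of the dimensions $d_i$ of the classes $\F_i$,
multiplied by a factor that grows at least like $\log k$. We ask how far this
factor can be lowered for a given connective $u$, and we construct a lower bound
for every connective.

For every classical connective, and for every continuous connective built from
$\min$, $\max$ and $1-z$, the construction is optimal up to an absolute constant.
The largest possible dimension is of order
\[
\min_w\ \sum_{i=1}^k d_i\log\frac{2}{w_i},
\]
where $w$ ranges over the weightings of the variables that give each sensitive
set of $u$ weight at most $1$. The same holds, at each fixed scale, for
multilinear extensions of classical connectives, with the sensitive sets taken
on the Boolean cube. In particular, $k$ can be replaced by the sensitivity in all
these cases. The matching upper bound uses a weighted form of Huang's Sensitivity
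Theorem, which we also prove. We end with a few open questions.
\end{abstract}

\section{Introduction}

A common way to build a hypothesis is to choose $k$ simpler hypotheses
$f_i\in\F_i$ and to combine their values by a fixed rule $u$, called a connective.
The sample size needed for uniform convergence over such hypotheses is governed
by the Vapnik-Chervonenkis (VC) or Fat Shattering dimension of
\[
u(\F_1,\ldots,\F_k)=\{x\mapsto u(f_1(x),\ldots,f_k(x)):f_i\in\F_i\}.
\]
If each $\F_i$ has dimension $d$, the standard estimate for classical connectives
\cite{vid} is $O(dk\log k)$. Duan \cite{duan} proved an analogue for continuous
connectives.

These estimates use only the number of variables of $u$ and its modulus of
continuity. The logarithm is known to be necessary when $u$ is a disjunction
\cite{ea}, but this says nothing about other connectives. Given $u$, how large
can the dimension of the composition class be?

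We answer this question, up to absolute constants, for all classical connectives
and for all formulas in $\min$, $\max$ and $1-z$. The answer depends only on the
sensitive sets of $u$. These are the sets of variables each of which can, on its
own, move the value of $u$ in a common direction from a common input. For an
arbitrary continuous connective we obtain lower and upper bounds of the same
form, which need not match.

\subsubsection*{Outline}

Section \ref{overview} collects definitions and the two theorems that we use
without proof. Section \ref{entropy} introduces the sensitivity entropy of a
connective and calculates it in examples. Section \ref{main} recalls the known
bounds, states our results and proves them. Section \ref{open} lists open
questions.

\section{Brief Overview of Shattering and Boolean Functions}\label{overview}

We write $[k]=\{1,\ldots,k\}$, $\log=\log_2$ and $w(S)=\sum_{i\in S}w_i$. A
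\emph{function class} is a nonempty set of functions $X\to\unit$, and a
\emph{concept class} is a nonempty set of functions $X\to\{0,1\}$, which we
identify with subsets of $X$. Measurability of these functions plays no role.

\subsection*{Shattering}

\begin{defin}[\cite{ks}]
A function class $\F$ \emph{$\epsilon$-shatters} a finite set $Y\subseteq X$,
with \emph{witness} $(c_x)_{x\in Y}$, if for each $e\in\{0,1\}^Y$ some $f\in\F$
satisfies $f(x)\geq c_x+\epsilon$ when $e_x=1$ and $f(x)\leq c_x-\epsilon$ when
$e_x=0$. The supremum of the sizes of such sets is $\fat_\epsilon(\F)$.
\end{defin}

\begin{defin}[\cite{ahhm}]
A \emph{partial concept class} is a nonempty set $\HH$ of functions
$Q\to\{0,1,*\}$. It \emph{shatters} a finite set $Y\subseteq Q$ if every element
of $\{0,1\}^Y$ is the restriction of a member of $\HH$. The supremum of the sizes
of such sets is $\VC(\HH)$.
\end{defin}

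For a concept class $\C$ this is the usual VC dimension, and
$\fat_\epsilon(\C)=\VC(\C)$ for $0<\epsilon\leq1/2$.

\begin{them}[Sauer's Lemma \cite{sauer}]
A concept class of VC dimension at most $d$ on $n$ points has at most
$\sum_{j\leq d}\binom nj$ members.
\end{them}

\subsection*{Boolean functions}

Let $g:\{0,1\}^k\to\{0,1\}$, and write $z\oplus B$ for $z$ with the coordinates
in $B$ flipped. The \emph{block sensitivity} $bs(g)$ is the largest number, over
all $z$, of pairwise disjoint sets $B$ with $g(z\oplus B)\neq g(z)$. The
\emph{sensitivity} $s(g)$ is defined in the same way with singletons $B$. The
\emph{degree} $\deg(g)$ is that of the real multilinear polynomial representing
$g$; we identify a monomial with its set of variables. A \emph{restriction} of
$g$ is obtained by fixing some variables. A \emph{decision tree} for $g$ reads
variables adaptively, none of them twice, and outputs $g(z)$.

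\begin{them}[Huang \cite{huang}, with \cite{ns}]\label{huang}
Every Boolean function $g$ satisfies $\deg(g)\leq s(g)^2$ and
$bs(g)\leq2s(g)^4$.
\end{them}

\section{The Sensitivity Entropy of a Connective}\label{entropy}

A \emph{classical connective} is a function $u:\{0,1\}^k\to\{0,1\}$, and a
\emph{continuous connective} is a continuous function $u:\unit^k\to\unit$. We
assume that connectives depend on all their variables. Two families of continuous
connectives will be important.
\begin{enumerate}
\item A \emph{formula} is built from the variables, which may be repeated, by
$\min$, $\max$ and $t\mapsto1-t$. Examples are order statistics and max-min rules.
\item The \emph{multilinear extension} of a classical connective $u$ is
$\tilde u(z)=\E\,u(Z)$, where the $Z_i$ are independent bits with means $z_i$.
Multiplication, the example treated in \cite{duan}, extends conjunction.
\end{enumerate}
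Throughout, $\dd=(d_1,\ldots,d_k)$ is a vector of positive integers. We write $d$
in place of $\dd$ when all its entries equal $d$.

\begin{defin}
Let $\epsilon>0$. A set $S\subseteq[k]$ is \emph{$\epsilon$-sensitive} for $u$ if
there are an input $z$, a sign $\sigma\in\{-1,1\}$ and inputs $z^{(i)}$, each
differing from $z$ in coordinate $i$ only, such that
\[
\sigma\bigl(u(z^{(i)})-u(z)\bigr)\geq2\epsilon\qquad\text{for all }i\in S.
\]
It is \emph{sensitive} if it is $\epsilon$-sensitive for some $\epsilon>0$. The
largest size of a sensitive set is denoted by $s(u)$.
\end{defin}

Subsets of $\epsilon$-sensitive sets are $\epsilon$-sensitive. For a classical
connective, $s(u)$ is the usual sensitivity.

\begin{defin}
A vector $w\in(0,1]^k$ is \emph{admissible} for $u$ if $w(S)\leq1$ for every
sensitive set $S$. The \emph{sensitivity entropy} of $u$ is
\[
\Lambda(u;\dd)=\min_{w\text{ admissible}}\ \sum_{i=1}^kd_i\log\frac2{w_i}.
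\]
We define $\Lambda_\epsilon(u;\dd)$ in the same way, imposing $w(S)\leq1$ only
for $\epsilon$-sensitive $S$ and summing only over those $i$ for which $\{i\}$ is
$\epsilon$-sensitive.
\end{defin}

Up to normalization, this is the entropy of a convex corner in the sense of
\cite{cklms}. The constant vector $1/s(u)$ is admissible, so
\begin{equation}\label{crude}
\sum_id_i\ \leq\ \Lambda(u;\dd)\ \leq\ \log(2s(u))\sum_id_i.
\end{equation}
There is also a combinatorial description. Its proof uses the greedy rule
familiar from minimum entropy set cover \cite{cfj}.

\begin{prop}\label{greedy}
Let $M$ be the maximum of $\sum_j|B_j|\log(2|B_j|)$ over all lists
$B_1,B_2,\ldots$ of nonempty $\epsilon$-sensitive sets, repetitions allowed, in
which each index $i$ occurs at most $d_i$ times. Then
$M\leq\Lambda_\epsilon(u;\dd)\leq2M$.
\end{prop}

\begin{proof}
If $w(B)\leq1$, then $\sum_{i\in B}\log(2/w_i)\geq|B|\log(2|B|)$ by convexity.
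Summing over a list gives the first inequality.

For the second, ignore the indices $i$ for which $\{i\}$ is not
$\epsilon$-sensitive. Call $i$ available while it has been used fewer than $d_i$
times. Repeatedly append a largest $\epsilon$-sensitive set of available indices,
until none is available. The sizes of the chosen sets do not increase. Let
$\beta_i$ be the size of the last set containing $i$.

Given an $\epsilon$-sensitive set $S$, order its elements $i_1,i_2,\ldots$ by the
time of their last use, latest first. When $i_t$ was last used, all of
$i_1,\ldots,i_t$ were available, so $\beta_{i_t}\geq t$. Hence
$w_i=1/(2\beta_i^2)$ satisfies $w(S)\leq\pi^2/12<1$, and
\[
\Lambda_\epsilon(u;\dd)\leq2\sum_id_i\log(2\beta_i)
\leq2\sum_j|B_j|\log(2|B_j|).\qedhere
\]
\end{proof}

For classical connectives, $\Lambda_\epsilon=\Lambda$ whenever
$\epsilon\leq1/2$. Formulas behave similarly.

\begin{prop}\label{formula}
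Every sensitive set of a formula is $1/4$-sensitive, so
$\Lambda_\epsilon=\Lambda$ for $\epsilon\leq1/4$. A formula that uses only $\min$
and $\max$ has the same sensitive sets as the classical connective it induces on
$\{0,1\}^k$.
\end{prop}

\begin{proof}
Given $z$ and the $z^{(i)}$, choose $c\neq1/2$ that strictly separates $u(z)$
from all the $u(z^{(i)})$, and put $c'=\max(c,1-c)$. Let $\phi(t)$ be $1$ for
$t>c'$, $0$ for $t<1-c'$, and $1/2$ otherwise. This map commutes with $\min$,
$\max$ and $t\mapsto1-t$, hence with $u$. Also $\phi(t')-\phi(t)\geq1/2$ whenever
$t<c<t'$. Applying $\phi$ to all coordinates of $z$ and of the $z^{(i)}$ proves
the first claim. For the second, use the indicator function of $(c,1]$ in place
of $\phi$.
\end{proof}

\begin{example}\label{examples}
In each case, $k$ is the total number of variables.
\begin{enumerate}
\item For conjunction, disjunction and parity, $[k]$ is sensitive and
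$\Lambda(u;d)=dk\log(2k)$.
\item The \emph{multiplexer} reads an address $a\in\{0,1\}^m$ and returns the
entry $y_a$ of a list of $2^m$ data variables. A sensitive set contains at most
one data variable. Weight $1/2$ on the data and $1/(2m)$ on the address gives
$\Lambda(u;d)=\Theta(dk)$. The same weights work for its monotone version, which
returns $y_a$ if $a$ has exactly $\lfloor m/2\rfloor$ ones, $1$ if it has more,
and $0$ if it has fewer. They therefore work for any formula in $\min$ and $\max$
that represents this version.
\item For the disjunction of $t$ such multiplexers on disjoint variables,
$\Lambda(u;d)=\Theta(dk\log(2t))$. For the upper bound, divide the previous
weights by $t$. For the lower bound, the $t$ data variables with a given address
form a sensitive set. Thus the orders between $dk$ and $dk\log k$ all occur.
\item Take the disjunction of one multiplexer, with $m$ even, and $2^{m/2}$ new
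variables. Every variable lies in a sensitive set of size $\Omega(\sqrt k)$.
Nevertheless $\Lambda(u;d)=\Theta(dk)$: halve the weights of the multiplexer and
give each new variable weight $2^{-m/2-1}$. So the upper bound in \eqref{crude}
can be off by a factor of order $\log k$.
\item Write the multiplexer as the formula
$\max_a\min(y_a,\ell_{a,1},\ldots,\ell_{a,m})$, where the $\ell_{a,j}$ are the
literals spelling the address $a$. With all address variables equal to $1/2$ and
all data equal to $0$, the data variables form a sensitive set. For this
continuous connective, $\Lambda(u;d)=\Theta(dk\log k)$.
\end{enumerate}
\end{example}

\section{The Dimension of a Composition Class}\label{main}

For a classical connective $u$, let $V(u;\dd)$ be the supremum of
$\VC(u(\C_1,\ldots,\C_k))$ over all domains and all concept classes with
$\VC(\C_i)\leq d_i$. For a continuous connective $u$, let $V_\epsilon(u;\dd)$ be
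the supremum of $\fat_\epsilon(u(\F_1,\ldots,\F_k))$ over all function classes
with $\fat_\gamma(\F_i)\leq d_i$ for \emph{every} $\gamma>0$. A lower bound on
$V_\epsilon$ thus limits every estimate of Duan's type, however small the scales
on its right-hand side.

\subsection{Known bounds}

For classical connectives, Sauer's Lemma gives
$V(u;\dd)=O(\log(2k)\sum_id_i)$; see \cite{vid,aghm}. Eisenstat and Angluin
\cite{ea} showed by a random construction that the logarithm is needed for
$k$-fold unions. Eisenstat \cite{eis} obtained this with a single class of VC
dimension $2$, and Csik\'os, Mustafa and Kupavskii \cite{cmk} with half-spaces.

For a continuous connective with Euclidean modulus of continuity $\delta$, Duan
\cite{duan} proved that
\[
\fat_\epsilon(u(\F_1,\ldots,\F_k))\leq K\log(2/\gamma)\sum_{i=1}^k\fat_\gamma(\F_i),
\qquad\gamma=\frac{c\,\epsilon\,\delta(c'\epsilon)}{k^{3/2}},
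\]
with absolute constants $K,c,c'$. For formulas and multilinear extensions this
yields $V_\epsilon=O(\log(k/\epsilon)\sum_id_i)$. For connectives that are
Lipschitz in the supremum norm, Attias and Kontorovich \cite{ak} removed $k$ from
the scale, at the price of a slightly higher power of the logarithm. They also
showed that maxima of affine functions attain the order $dk\log k$. Aiyer et al.\
\cite{amm} study the optimal scale at which Lipschitz connectives preserve uniform
convergence. We do not know of an earlier result that determines the order of the
dimension for each connective.

\subsection{Main Result}

The first theorem is a lower bound for every connective.

\begin{them}\label{lower}
For every continuous connective $u$, every $\dd$ and every $\epsilon>0$,
\[
V_\epsilon(u;\dd)\geq\Lambda_\epsilon(u;\dd)/272.
\]
\end{them}

The next two theorems show that the construction behind it is optimal.

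\begin{them}\label{classical}
For every classical connective $u$ and every $\dd$,
\[
\Lambda(u;\dd)/272\ \leq\ V(u;\dd)\ \leq\ 1100\,\Lambda(u;\dd).
\]
\end{them}

\begin{them}\label{continuous}
There is an absolute constant $K$ such that the following hold for all function
classes $\F_1,\ldots,\F_k$, all $0<\epsilon\leq1/2$ and all $w$ admissible for $u$.
\begin{enumerate}[(a)]
\item If $u$ is a formula, then
\[
\fat_\epsilon(u(\F_1,\ldots,\F_k))\leq
K\sum_{i=1}^k\fat_{\epsilon(w_i/4)^{60}}(\F_i)\,\log\frac2{w_i}.
\]
Consequently, $\Lambda(u;\dd)/272\leq V_\epsilon(u;\dd)\leq K\Lambda(u;\dd)$ for
all $\epsilon\leq1/4$.
\item If $u$ is a classical connective, then
\[
\fat_\epsilon(\tilde u(\F_1,\ldots,\F_k))\leq
K\sum_{i=1}^k\fat_{\epsilon^2(w_i/4)^{60}}(\F_i)\,\log\frac2{\epsilon w_i}.
\]
Consequently,
$\Lambda(u;\dd)/272\leq V_\epsilon(\tilde u;\dd)\leq K\log(2/\epsilon)\Lambda(u;\dd)$.
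\item Let $u$ be any continuous connective, and let $b\geq1$ be an integer such
that $\|z-z'\|_\infty\leq2^{1-b}$ implies $|u(z)-u(z')|<\epsilon$. Then
\[
\fat_\epsilon(u(\F_1,\ldots,\F_k))\leq
Kb\sum_{i=1}^k\fat_{2^{-b}(w_i/(4b))^{60}}(\F_i)\,\log\frac{2b}{w_i}.
\]
\end{enumerate}
\end{them}

With $w_i=1/s(u)$, the sensitivity takes the place of $k$ in both the logarithm
and the scale. We have not optimized the exponents, and when $s(u)$ is close to
$k$ the scales in \cite{duan,ak} are better than ours. The theorems also say
exactly when the factor $\log k$ cannot be improved.

\begin{cor}\label{when}
Consider a sequence of classical connectives, or of formulas with
$\epsilon\leq1/4$, in which $k\to\infty$. Then $V(u;d)$, respectively
$V_\epsilon(u;d)$, is $\Omega(dk\log k)$ if and only if there is $a>0$ such that,
for all large $k$, at least $ak$ variables can be covered by pairwise disjoint
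sensitive sets of size at least $k^a$.
\end{cor}

The proofs rest on three lemmas. The first supplies the lower bound. It is a
variant of the construction in \cite{ea}. The unions must now be disjoint,
because a sensitive set gives no control over $u$ when two variables change
together.

\begin{lemma}\label{unions}
For every $s\geq1$ there are a finite set $Y$ with $|Y|\geq s\log(2s)/136$ and
families $\A_1,\ldots,\A_s$, each consisting of pairwise disjoint (possibly empty)
subsets of $Y$, such that every subset of $Y$ is a disjoint union
$A_1\sqcup\cdots\sqcup A_s$ with $A_i\in\A_i$.
\end{lemma}

The second is a weighted Sensitivity Theorem. For equal weights, it is the known
fact that decision tree depth is polynomial in the sensitivity. Here a single tree
has to respect weights of all magnitudes at once.

\begin{lemma}\label{weighted}
Let $g:\{0,1\}^k\to\{0,1\}$ be any function, and let $w\in(0,1]^k$ satisfy
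$w(S)\leq1$ for every sensitive set $S$ of $g$. Then $g$ has a decision tree in
which the set $R$ of variables read on any input satisfies
\[
\sum_{i\in R}(w_i/2)^{55}\leq1.
\]
\end{lemma}

Given such a tree, one would like to apply Sauer's Lemma to each class on just the
points where that class is read. However, different points read the variables in
different orders, so this set of points depends on the concept chosen from the
class itself. The third lemma overcomes this difficulty.

Let $\HH_1,\ldots,\HH_J$ be partial concept classes on $Q$, and let
$v\in(0,1]^J$. A \emph{$v$-tree} is a finite binary tree whose inner nodes carry
questions $(j,q)\in[J]\times Q$ and have outgoing edges labeled $0$ and $1$. On
each path the indices $j$ must be distinct, with $\sum v_j\leq1$. Given several
$v$-trees, a choice of one leaf in each is \emph{attained} if there are
$h_j\in\HH_j$ such that, at every node $(j,q)$ on the paths to these leaves, the
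edge taken has label $h_j(q)$.

\begin{lemma}\label{counting}
Suppose $\VC(\HH_j)\leq D_j<\infty$ for all $j$, and let $0<\eta\leq1$. For any
$N$ $v$-trees, the number of attained choices of leaves is at most
\[
\exp\Bigl(12\sum_{j=1}^JD_j\ln\frac1{\eta v_j}+12\eta N\Bigr).
\]
\end{lemma}

\subsection{Proofs}

\subsubsection*{The construction}

\begin{proof}[Proof of Lemma \ref{unions}]
For $s<256$, take $Y=[s]$ and $\A_i=\{\emptyset,\{i\}\}$. Let $s\geq256$, and put
\[
r=\lfloor(\log s)/8\rfloor\geq1,\qquad n=4rs,\qquad m=\lfloor s/2\rfloor.
\]
Independently for each $i\in[s]$, draw $mr\leq n/8$ points of $[n]$ without
replacement, and cut the sequence into $m$ consecutive sets of size $r$. These
sets form $\A_i$.

If $|W|\geq n/4$, each draw lands in $W$ with conditional probability at least
$1/8$. So the probability that no member of $\A_i$ lies inside $W$ is at most
\[
(1-8^{-r})^m\leq\exp(-s^{5/8}/3)\leq\frac1{2s}.
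\]
Fix $T\subseteq[n]$ with $|T|\geq n/2$. For $i=1,\ldots,s$ in turn, try to choose
$A_i\in\A_i$ inside $T\setminus(A_1\cup\cdots\cup A_{i-1})$. This set has at least
$n/2-rs=n/4$ points and is independent of $\A_i$. Hence all $s$ steps succeed with
probability at least $1/2$.

There are at least $2^{n-1}$ such sets $T$, so we can fix the families so that the
procedure succeeds for at least $2^{n-2}$ of them. Let $\mathcal U$ be the
collection of all disjoint unions $A_1\sqcup\cdots\sqcup A_s$ with $A_i\in\A_i$.
Each of these has $n/4$ points and therefore $2^{3n/4}$ supersets. Since
$n\geq1024$ and the binary entropy of $1/32$ is less than $0.21$ bits,
\[
|\mathcal U|\geq2^{n/4-2}>2^{0.21n}\geq\sum_{j\leq n/32}\binom nj.
\]
By Sauer's Lemma, $\mathcal U$ shatters a set $Y$ with $|Y|>n/32=rs/8$. As
$\log(2s)<8r+9\leq17r$, this set is large enough. Finally, intersect every member
of every $\A_i$ with $Y$.
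\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take a list $B_1,B_2,\ldots$ attaining $M$ in Proposition \ref{greedy}. Let
$z_j$, $\sigma_j$ and $z_j^{(i)}$ show that $B_j$ is $\epsilon$-sensitive. Lemma
\ref{unions}, with $s=|B_j|$, provides a set $Y_j$ and families $\A_{j,i}$ for
$i\in B_j$. Let $X$ be the disjoint union of the $Y_j$. Let $\F_i$ consist of all
functions $f$ on $X$ that satisfy the following for each $j$.
\begin{enumerate}
\item If $i\notin B_j$, then $f$ equals the $i$-th coordinate of $z_j$ on $Y_j$.
\item If $i\in B_j$, then for some $A\in\A_{j,i}$ the function $f$ equals the
$i$-th coordinate of $z_j^{(i)}$ on $A$ and that of $z_j$ on $Y_j\setminus A$.
\end{enumerate}
A family of pairwise disjoint sets cannot shatter two points. Hence a set that is
$\gamma$-shattered by $\F_i$ has at most one point in $Y_j$ if $i\in B_j$, and
none otherwise. This gives $\fat_\gamma(\F_i)\leq d_i$ for all $\gamma>0$.

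Given $T\subseteq X$, write each $T\cap Y_j$ as a disjoint union of sets
$A_{j,i}\in\A_{j,i}$, and take the corresponding functions $f_i$. At $x\in Y_j$,
the vector $(f_1(x),\ldots,f_k(x))$ equals $z_j$ if $x\notin T$, and equals one of
the $z_j^{(i)}$ if $x\in T$. So the composition class $\epsilon$-shatters $X$,
with witness $u(z_j)+\sigma_j\epsilon$ on $Y_j$. Moreover,
$|X|\geq M/136\geq\Lambda_\epsilon(u;\dd)/272$.
\end{proof}

\subsubsection*{The weighted Sensitivity Theorem}

Let $g$ and $w$ be as in Lemma \ref{weighted}, and write $\omega_i=w_i/2$. A
sensitive set of a restriction of $g$ is also sensitive for $g$. We first show
that a random block is unlikely to change $g$ if it contains each variable rarely.
No independence between the variables is assumed.

\begin{prop}\label{block}
Let $B$ be a random subset of $[k]$ such that $w(B)\leq1$ always and
$\Pr(i\in B)\leq\omega_i^{52}$ for all $i$. Then
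$\Pr(g(z\oplus B)\neq g(z))\leq2^{-12}$ for every $z$.
\end{prop}

\begin{proof}
Put $t_j=2^{4^j}$, so that $t_0=2$ and $t_{j+1}=t_j^4$. Partition $[k]$ into the
levels $I_j=\{i:1/t_j<\omega_i\leq1/t_{j-1}\}$, for $j\geq1$. Write
$I_{\geq j}=\bigcup_{l\geq j}I_l$ and
\[
\alpha_j=\max_z\Pr\bigl(g(z\oplus(B\cap I_{\geq j}))\neq g(z)\bigr).
\]
We prove $\alpha_j\leq t_j^{-3}$ by downward induction; the case $j=1$ is the
proposition. For large $j$ we have $\alpha_j=0$.

Fix $j$ and $z$, and put $t=t_j$ and $m=t^8$. Any subset of $I_j$ of weight at
most $1$ has at most $t$ elements. So $|B\cap I_j|\leq t$, and by Theorem
\ref{huang} each restriction of $g$ with free variables $I_j$ has block
sensitivity at most $2t^4$. Also $\Pr(i\in B)\leq t^{-13}$ for $i\in I_j$.

Take independent copies $B_1,\ldots,B_m$ of $B$, and set
\[
G_a=B_a\cap I_j,\qquad L_a=B_a\cap I_{\geq j+1},\qquad
y=z\oplus L_1\oplus\cdots\oplus L_m.
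\]
We compare the values of $g$ at the four points $z$, $y$, $y\oplus G_1$ and
$z\oplus G_1\oplus L_1$.

Flipping $L_a$ at a point independent of $B_a$ changes $g$ with probability at
most $\alpha_{j+1}$. Flipping these sets one at a time, we get
\[
\Pr(g(z)\neq g(y))\leq m\alpha_{j+1},\qquad
\Pr\bigl(g(z\oplus G_1\oplus L_1)\neq g(y\oplus G_1)\bigr)\leq m\alpha_{j+1}.
\]
Call $a$ \emph{isolated} if $G_a$ is disjoint from every other $G_{a'}$. The index
$1$ fails to be isolated with probability at most $m\cdot t\cdot t^{-13}$. For
every outcome, at most $2t^4$ isolated indices satisfy $g(y\oplus G_a)\neq g(y)$,
by the bound on block sensitivity. Since $y$ is a symmetric function of
$B_1,\ldots,B_m$, the index $1$ is one of these with probability at most $2t^4/m$.
Altogether,
\[
\alpha_j\leq2m\alpha_{j+1}+mt^{-12}+\frac{2t^4}m\leq5t^{-4}\leq t^{-3},
\]
where we used $\alpha_{j+1}\leq t^{-12}$ and $t\geq16$.
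\end{proof}

The tree below combines two known ideas: querying monomials of maximum degree
\cite{mid}, and paying for priced variables in installments \cite{priced}. The
first step of the proof is a weighted version of \cite[Lemma 3.18]{wellens}.

\begin{proof}[Proof of Lemma \ref{weighted}]
Let $M$ be a monomial of maximum degree in a nonconstant restriction of $g$.
Fixing the remaining variables outside $M$, in any way, preserves the coefficient
of $M$ and so leaves a function of full degree on $M$. When one variable of a
function of full degree is fixed, one of its two values again leaves a function of
full degree. Hence some restriction to the $l$ heaviest variables of $M$ has
degree $l$. By Theorem \ref{huang}, it has a sensitive set of size at least
$\sqrt l$. The $l$-th largest weight in $M$ is therefore at most $l^{-1/2}$, and
\begin{equation}\label{monomial}
\sum_{i\in M}\omega_i^3\leq\frac18\sum_{l\geq1}l^{-3/2}<1.
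\end{equation}

We describe the tree as a process in continuous time. Every variable starts with
credit $0$. While the restriction of $g$ given by the answers so far is not
constant, choose a monomial of maximum degree in it by a fixed rule. Raise the
credits of the variables of this monomial at unit rate. As soon as some variables
$i$ reach credit $\omega_i^{52}$, read them and choose a monomial again, keeping
all credits. This defines a decision tree for $g$.

Fix an input $z$. Let $\tau$ be the duration of the process, and let $M_t$ be the
monomial in use at time $t<\tau$. Fixing the variables outside $M_t$ as in $z$
leaves a nonconstant function. So we can choose, as a function of $M_t$, an
inclusion-minimal $B_t\subseteq M_t$ with $g(z\oplus B_t)\neq g(z)$. By
minimality, $B_t$ is a sensitive set at the input $z\oplus B_t$, so $w(B_t)\leq1$.

Suppose that $\tau\geq1$, and choose $t$ uniformly in $[0,1)$. Then
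$\Pr(i\in B_t)$ is at most the final credit of $i$, which is at most
$\omega_i^{52}$. Yet $B_t$ always changes $g(z)$, contrary to Proposition
\ref{block}. Hence $\tau<1$. Every variable that is read has credit exactly
$\omega_i^{52}$, so \eqref{monomial} gives
\[
\sum_{i\in R}\omega_i^{55}\leq\int_0^\tau\sum_{i\in M_t}\omega_i^3\,dt\leq1.
\qedhere
\]
\end{proof}

\subsubsection*{Counting the outcomes of many trees}

We use a sequential predictor that weights a labeling by the number of cubes
incident to it. This weighting is due to Wu and Szpankowski \cite{ws}, who
obtained from it an $O(d\log T)$ bound for VC classes with i.i.d.\ features. We
include a proof because we need the estimate for partial classes in random order.

Fix a partial concept class $\HH$ with $\VC(\HH)\leq D$. A \emph{sample} is a
finite family $\xi=((q_a,y_a))_{a\in R}$ of elements of $Q\times\{0,1\}$. It is
\emph{realizable} if some $h\in\HH$ has $h(q_a)=y_a$ for all $a$. A set
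$A\subseteq R$ is \emph{free} in $\xi$ if every sample obtained by reassigning the
labels on $A$ is realizable. Free sets have at most $D$ elements, and their
subsets are free. Let $\Phi(\xi)$ be the number of free sets. It is positive
exactly when $\xi$ is realizable, and it equals $1$ for the empty sample.

Given $\xi$ and a new point $q$, let $\xi^y$ be $\xi$ with $(q,y)$ appended. The
predictor gives the label $y$ the probability
\[
p(y\mid\xi,q)=\frac{\Phi(\xi^y)}{\Phi(\xi^0)+\Phi(\xi^1)},
\]
or $1/2$ if the denominator vanishes.

\begin{prop}[cf.\ \cite{ws}]\label{predict}
Present a realizable sample of size $m$ in uniformly random order, and let $P$ be
the product of the probabilities that the predictor gives to its labels. Then
$\E\ln(1/P)\leq12D\ln(1+m/D)$, where the right-hand side is $0$ if $D=0$.
\end{prop}

\begin{proof}
Consider one step, with past $\xi$ and true label $y$. Let $n_0$ and $n_1$ count
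the sets of old indices that are free in $\xi^0$ and in $\xi^1$, respectively, and
let $n_*$ count those that are free in both. A set is free in both exactly when it
is free together with the new index, so $\Phi(\xi^0)=n_0+n_*$ and
$\Phi(\xi^1)=n_1+n_*$. A set of old indices that is free in either is free in
$\xi$, so $n_0+n_1-n_*\leq\Phi(\xi)$. It follows that
\[
\Phi(\xi^0)+\Phi(\xi^1)\leq\Phi(\xi)+3n_*,\qquad
\Phi(\xi)\geq n_y\geq\Phi(\xi^y)/2.
\]
Therefore
\[
\ln\frac1{p(y\mid\xi,q)}\leq
\ln\frac{\Phi(\xi)}{\Phi(\xi^y)}+\frac{6n_*}{\Phi(\xi^y)}.
\]
Summed over all steps, the first terms telescope to a number that is at most $0$.
At step $t$, the ratio $n_*/\Phi(\xi^y)$ is the fraction of the free sets of
$\xi^y$ that contain the newest index. Given the set of the first $t$ indices, the
newest is uniform among them. So this fraction has expectation at most
$\min(1,D/t)\leq2D/(D+t)$. Summing over $t\leq m$ completes the proof.
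\end{proof}

\begin{proof}[Proof of Lemma \ref{counting}]
For an ordering $\pi$ of the $N$ trees, walk down the trees in that order. At a
node $(j,q)$, choose the edge at random using the predictor for $\HH_j$, whose
past consists of the earlier questions with index $j$ and the answers chosen for
them. This defines a probability distribution $P_\pi$ on the choices of leaves.

Fix an attained choice $\ell$, and let $R_j$ be the set of trees whose path in
$\ell$ contains the index $j$. Then $\sum_jv_j|R_j|\leq N$. The questions with
index $j$ and their answers form a realizable sample indexed by $R_j$, and this
sample does not depend on $\pi$. A uniformly random $\pi$ orders each $R_j$
uniformly. By Proposition \ref{predict},
\[
\E_\pi\ln\frac1{P_\pi(\ell)}
\leq12\sum_jD_j\ln\Bigl(1+\frac{|R_j|}{D_j}\Bigr)
\leq12\sum_jD_j\ln\frac1{\eta v_j}+12\eta N.
\]
Here we used $\ln(1+x)\leq\ln(1/a)+ax$ for $0<a\leq1$, with $a=\eta v_j$. Call the
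right-hand side $\Gamma$. By Jensen's inequality, the probability distribution
$\E_\pi P_\pi$ gives mass at least $e^{-\Gamma}$ to each attained choice. So there
are at most $e^\Gamma$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classical}]
The proof of Theorem \ref{lower} does not use continuity. For a classical
connective and $\epsilon=1/2$ it produces concept classes, which gives the lower
bound.

For the upper bound, let $w$ attain $\Lambda(u;\dd)$ and put $v_i=(w_i/2)^{55}$.
Suppose that $u(\C_1,\ldots,\C_k)$ shatters $n$ points. For each of these points
$x$, take the tree of Lemma \ref{weighted} and replace each reading of variable
$i$ by the question $(i,x)$. The leaves of these $n$ $v$-trees determine the
labels of the points, so at least $2^n$ choices of leaves are attained. Lemma
\ref{counting}, with $\eta=1/64$, gives
\[
n\ln2\leq12\sum_id_i\ln(64/v_i)+3n/16.
\]
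Since $\ln2-3/16>1/2$ and $64/v_i\leq(2/w_i)^{61}$, we obtain
$n\leq24\cdot61\cdot\ln2\cdot\Lambda(u;\dd)\leq1100\,\Lambda(u;\dd)$.
\end{proof}

\subsubsection*{Passing to continuous connectives}

A \emph{$b$-bit quantizer} is a map $\rho(t)=|\{m:\theta_m<t\}|$ from $\unit$ to
$\Sigma=\{0,\ldots,2^b-1\}$, given by thresholds
$\theta_1\leq\cdots\leq\theta_{2^b-1}$. Call a random quantizer
\emph{$L$-diffuse} if $\Pr(\min_m|t-\theta_m|<\gamma)\leq L\gamma$ for all $t$ and
all $\gamma>0$. All three parts of Theorem \ref{continuous} follow from the next
proposition.

\begin{prop}\label{quantize}
Let $U:\unit^k\to\unit$, $w\in(0,1]^k$ and $L>0$, and let $b,r$ be positive
integers. Suppose that for each $c\in[\epsilon,1-\epsilon]$ there are an
$L$-diffuse random $b$-bit quantizer and maps $g:\Sigma^k\to\{0,1\}$ and
$\psi:\{0,1\}^r\to\{0,1\}$ with the following properties.
\begin{enumerate}[(i)]
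\item For every $a\in\Sigma^k$, the coordinates $i$ such that $g(a)$ can be
changed by changing $a_i$ alone have total weight at most $1$.
\item Let $\rho_i^l$, for $i\in[k]$ and $l\in[r]$, be independent copies of the
quantizer. Whenever $|U(z)-c|\geq\epsilon$, the value of $\psi$ on the $r$ bits
$g(\rho_1^l(z_1),\ldots,\rho_k^l(z_k))$ is the truth value of $U(z)>c$ with
probability at least $0.99$.
\end{enumerate}
Then, with $v_i=(w_i/(2b))^{55}$ and $\gamma_i=v_i/(100rL)$,
\[
\fat_\epsilon(U(\F_1,\ldots,\F_k))\leq
24b\sum_{i=1}^k\fat_{\gamma_i}(\F_i)\ln\frac{200rb}{v_i}.
\]
\end{prop}

\begin{proof}
We may assume that each $D_i=\fat_{\gamma_i}(\F_i)$ is finite. For $f\in\F_i$,
define $h_f(x,\theta)$ to be $1$ if $f(x)\geq\theta+\gamma_i$, $0$ if
$f(x)\leq\theta-\gamma_i$, and $*$ otherwise. These functions form a partial
concept class $\HH_i$ on $X\times\mathbb R$. Two points $(x,\theta)$ and
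$(x,\theta')$ with $\theta<\theta'$ cannot receive the labels $0$ and $1$,
respectively. So a set shattered by $\HH_i$ has distinct first coordinates, and
these are $\gamma_i$-shattered by $\F_i$. Hence $\VC(\HH_i)\leq D_i$.

Let a set $Y$ of $n$ points be $\epsilon$-shattered by the composition class, with
witness $(c_x)$; necessarily $c_x\in[\epsilon,1-\epsilon]$. For each
$e\in\{0,1\}^Y$, fix functions $f_1^e,\ldots,f_k^e$ that realize $e$. For each
$x\in Y$, take $g$, $\psi$ and $rk$ independent quantizers for the level $c_x$.

View $g$ as a Boolean function of $kb$ binary digits, and give each digit of $a_i$
the weight $w_i/b$. By (i), Lemma \ref{weighted} applies. In the resulting tree,
the coordinates $i$ of which some digit is read satisfy $\sum v_i\leq1$ on every
path. For each $l\in[r]$, simulate this tree on the input
$a_i=\rho_i^l(f_i^e(x))$. When a digit of $a_i$ is first needed, find $a_i$ by a
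binary search with $b$ questions of the form ``is $f_i^e(x)>\theta$?''. Regard the
$j$-th of these as a question about the point $(x,\theta)$, with index $(i,j)$,
class $\HH_i$ and cost $v_i/b$. For fixed quantizers, we thus have $r$ trees for
each $x$. They do not depend on $e$, and Lemma \ref{counting} applies to them.

Call $x$ \emph{bad} for $e$ if one of its $r$ runs asks a question with
$|f_i^e(x)-\theta|<\gamma_i$, or if $\psi$ does not return $e_x$. In one run,
whether $a_i$ is needed depends only on the other coordinates of $a$, so this event
is independent of $\rho_i^l$. The run therefore asks such a question with
probability at most
\[
\sum_i\Pr(a_i\text{ is needed})\,L\gamma_i\leq\frac1{100r}.
\]
Together with (ii), this shows that $x$ is bad for $e$ with probability at most
$1/50$. Now let $e$ be uniformly random, and let $Z$ be its set of bad points. Fix
the quantizers so that $\E_e|Z|\leq n/50$.

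The pattern $e$ is determined by $Z$, by its restriction to $Z$, and by the leaves
reached in the runs at points outside $Z$. Measure Shannon entropy in nats. By
subadditivity and concavity, the entropy of $Z$ is at most $n$ times that of a bit
with mean $1/50$, hence at most $0.1n$. Given $Z$, the restriction of $e$ to $Z$
has entropy at most $(n/50)\ln2\leq0.014n$. For each value of $Z$, the leaves form
an attained choice for a fixed list of at most $rn$ trees. Lemma \ref{counting},
with $\eta=1/(200r)$, now gives
\[
n\ln2\leq0.1n+0.014n+12b\sum_iD_i\ln\frac{200rb}{v_i}+0.06n.
\]
Since $\ln2-0.174>1/2$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{continuous}]
We check the hypotheses of Proposition \ref{quantize} in each case. The Fat
Shattering dimension does not increase with the scale, so a lower bound on
$\gamma_i$ suffices.

(a) Take $U=u$, $b=2$ and $r=1$. We may assume that $c\geq1/2$; otherwise, work
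with $1-u$ and $1-c$ and negate the output. Choose $\theta$ uniformly in
$(c,c+\epsilon)$ and use the thresholds $1-\theta,\theta,\theta$. This quantizer is
$(4/\epsilon)$-diffuse. Let $\lambda$ send $0,1,2,3$ to $0,\frac12,1,1$,
respectively. Put $g(a)=1$ exactly when $u(\lambda(a_1),\ldots,\lambda(a_k))=1$,
and let $\psi$ be the identity. All changes of one coordinate that alter $g(a)$
move $u$ strictly in the same direction. Their coordinates thus form a sensitive
set of $u$, which proves (i).

For (ii), use De Morgan's laws to write $u$ in terms of $\min$, $\max$ and the
literals $z_i$ and $1-z_i$. Put $y_i=\lambda(\rho_i(z_i))$. A literal that is at
least $c+\epsilon$ at $z$ equals $1$ at $y$. A literal that equals $1$ at $y$
exceeds $c$ at $z$. Both implications are preserved by $\min$ and $\max$, so they
hold for $u$, and (ii) holds with probability $1$. Finally,
$\gamma_i=\epsilon(w_i/4)^{55}/400\geq\epsilon(w_i/4)^{60}$. The lower bound on
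$V_\epsilon$ follows from Theorem \ref{lower} and Proposition \ref{formula}.

(b) Take $U=\tilde u$, $b=1$, $g=u$ and
$r=\lceil25/\epsilon^2\rceil\leq26/\epsilon^2$. Use one uniform threshold in
$(0,1)$, so that $L=2$. Property (i) is the admissibility of $w$. The $r$ bits are
independent with mean $\tilde u(z)$. Let $\psi$ test whether their average exceeds
$c$. By Chebyshev's inequality, it errs with probability at most
$1/(4r\epsilon^2)\leq0.01$. Here
$\gamma_i\geq\epsilon^2(w_i/2)^{55}/5200\geq\epsilon^2(w_i/4)^{60}$. The lower bound
on $V_\epsilon$ follows from Theorem \ref{classical}, since $\tilde u$ and $u$
agree on $\{0,1\}^k$.

(c) Take $U=u$, $r=1$ and $q=2^b-1$. Use the thresholds $\theta_m=(m-\zeta)/q$,
with $\zeta$ uniform in $(0,1)$. This quantizer is $2q$-diffuse and satisfies
$|\rho(t)/q-t|<1/q\leq2^{1-b}$. Put $g(a)=1$ exactly when $u(a/q)>c$, and let
$\psi$ be the identity. Property (i) holds as in (a), and (ii) holds with
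probability $1$ by the choice of $b$. Here
$\gamma_i=v_i/(200q)\geq2^{-b}(w_i/(4b))^{60}$.

In each case, $\ln(200rb/v_i)$ is at most an absolute constant times the logarithm
in the statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{when}]
By Theorems \ref{classical} and \ref{continuous}, the dimension is of order
$d\,\Lambda(u;1)$. By Propositions \ref{greedy} and \ref{formula}, $\Lambda(u;1)$
is within a factor $2$ of the largest sum $\sum_j|B_j|\log(2|B_j|)$ over pairwise
disjoint sensitive sets. If the covering condition holds for $a$, this sum is at
least $a^2k\log k$. If it fails for $a$, the sets of size less than $k^a$
contribute at most $k(1+a\log k)$, and the others at most $ak\log(2k)$. For small
$a$ and large $k$, the total is below any prescribed positive multiple of
$k\log k$.
\end{proof}

For instance, by Example \ref{examples}, products of $k$ classes of dimension $d$
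can have dimension of order $dk\log k$ at any fixed scale $\epsilon\leq1/2$. So
the dependence on $k$ of Duan's logarithmic factor is optimal for multiplication.
For the multilinear extension of the multiplexer, the worst case at a fixed scale
is $\Theta(dk)$. For the formula in the last item of that example, it is
$\Theta(dk\log k)$ at every scale $\epsilon\leq1/4$, although these two connectives
agree on $\{0,1\}^k$.

\section{Open Questions}\label{open}

For a general continuous connective, Theorems \ref{lower} and \ref{continuous}(c)
place $V_\epsilon(u;\dd)$ between constant multiples of $\Lambda_\epsilon(u;\dd)$
and of $b\log(2b)\Lambda(u;\dd)$. These can be far apart. For the arithmetic mean,
$\Lambda(u;d)=dk\log(2k)$, while $\Lambda_\epsilon(u;d)=0$ once $\epsilon>1/(2k)$.
Is there a parameter, accounting for many small changes made together, that
determines $V_\epsilon$ for all Lipschitz connectives?

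The exponent $55$ in Lemma \ref{weighted} is unlikely to be optimal. It would be
interesting to know whether the best exponent for arbitrary weights equals the best
one for equal weights.

Finally, our construction uses a different class for each variable. If one requires
$\C_1=\cdots=\C_k$, the upper bounds remain valid, but we do not know for which
connectives the lower bound survives when $d$ is a large constant.

\section{Conclusion}

The factor $\log k$ in the known bounds for composition classes is the worst case
of a quantity that can be read off from the sensitive sets of the connective. For
classical connectives, for formulas at scales up to $1/4$, and for multilinear
extensions at a fixed scale, this quantity gives the largest possible dimension up
to a constant factor. It ranges from $dk$ to $dk\log k$, and the upper end is
reached exactly when a constant fraction of the variables lie in disjoint sensitive
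sets of polynomial size.

\end{document}
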